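# Minimax Estimation of Optimal Transport Maps from Unpaired Data in Gaussian Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating a Cameron–Martin optimal transport map from two independent samples of size $N$ on an infinite-dimensional Gaussian space. The source density is bounded above and below, the target density is bounded above, and the displacement has the coordinate regularity of order $s$ introduced by Jin, Chan and Ghosh. The map need not be continuous, and no input regularity or strong convexity is imposed. For $s\ge1/2$, the minimax rate in expected norm is $(\log N)^{-(2s+1)/8}$. For $s<1/2$, it is $(\log N)^{-1/4}$ up to a factor $(\log\log N)^{1/2}$. On the same class, paired observations have the faster minimax rate $(\log N)^{-(2s+1)/6}$ when $s\ge1$, with or without noise. The upper bounds rest on dimension-free stability inequalities. One consequence is that optimal maps from the Gaussian measure to targets of bounded density are $1/3$-Hölder in the Wasserstein distance, also in infinite dimension.

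## 1 Introduction

Gaussian measures are the usual priors for unknown functions in Bayesian inverse problems. When the likelihood is bounded, the posterior has a bounded density with respect to the prior. An optimal transport map between two such measures converts draws from one into draws from the other. For the Cameron–Martin cost, it has the form $T=I+\nabla\phi$ with a $1$-convex potential $\phi$ (Feyel and Üstünel, 2004).

Jin, Chan and Ghosh (2026) study the estimation of $T$ from noisy pairs. They measure regularity by the decay of the displacement coordinates $u_k=\partial_k\phi$,
$$
\sum_{k\ge1}k^{2s}\|u_k\|^2_{L^2(\pi_0)}\le B^2,\tag{1.1}
$$
where $\pi_0$ is the source. They obtain the minimax rate $N^{-s/(2s+1)}$ on diagonal, block and additive subclasses. They also note that (1.1) allows a retained output to depend strongly on discarded inputs, and they control this dependence by additional assumptions. They leave aside the standard problem of statistical optimal transport, in which the samples are not paired.

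This article treats that problem. We observe two independent samples
$$
X_1,\dots,X_N\sim\pi_0,\qquad Y_1,\dots,Y_N\sim\pi_1=T_\#\pi_0,
$$
and both measures are unknown. Besides (1.1), we assume only that their densities with respect to the Gaussian reference satisfy $M^{-1}\le f_0\le M$ and $0<f_1\le M$. Our main result, Theorem 4.2, is that the minimax risk has order
$$
(\log N)^{-(2s+1)/8},\qquad s\ge\tfrac12 .
$$
Below $s=1/2$ the exponent stays at $1/4$, however slowly the coordinates decay. We also find the paired rate on the same class for $s\ge1$. Its exponent is $(2s+1)/6$, so noisy pairs are more informative than noiseless unpaired samples. For smooth maps in finite dimension the comparison goes the other way (Hütter and Rigollet, 2021).

Two obstacles arise in the upper bound. The two empirical measures are at infinite Cameron–Martin distance from each other, so the plug-in map is undefined. Moreover, the stability inequalities known for nonsmooth maps have constants that grow with the dimension. We show that an upper bound on the target density removes this dependence. We then prove a stability theorem for mixtures of transport problems, which yields an estimator through pairwise tests. In the lower bound, oscillations too fine to be learned carry a small flux of mass, and this flux conceals the position of a steep front in the map.

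Finite-dimensional map estimation under smoothness assumptions is studied by Hütter and Rigollet (2021) and Manole et al. (2024). Nonsmooth maps are considered by Pooladian, Divol and Niles-Weed (2023) and Cazelles, Pauwels and Portales (2026). The closest infinite-dimensional work is that of Ponnoprat and Imaizumi (2025). They obtain logarithmic rates on ellipsoids and polynomial rates under mixed smoothness. Their measures live on compact subsets of the space that defines the cost, and their potentials are smooth and strongly convex. None of these conditions is available here. Logarithmic rates for regression under Gaussian inputs appear in Adcock, Griebel and Maier (2024) and Liu (2026), whose weighted Hermite truncation we use.

In stability theory, Delalande and Mérigot (2023) pass from potentials to maps by a reverse Poincaré inequality. Mérigot (2026) obtains the sharp exponent $1/4$ in $W_1$, and OpenAI (2026) the sharp exponent $1/3$ in $W_2$ for uniform sources on convex bodies. For strongly log-concave sources, Letrouit and Manole (2026) and Ruan (2026) prove a dimension-free Lipschitz bound for potentials. The resulting bounds for maps require bounded targets and depend on the dimension; Wang and Wang (2026a, 2026b) give lower bounds on this dependence. On Wiener space, Bogachev and Kolesnikov (2013) and Fang and Nolot (2014) obtain Sobolev estimates for transport maps when the densities are differentiable.

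Section 2 introduces the model. Section 3 contains the stability results and the estimator. Section 4 states the minimax rates, and Section 5 lists the remaining questions. The longer proofs are in the Supplementary Material.

## 2 Setup and observation models

### 2.1 Gaussian reference and Cameron–Martin coordinates

We work in the standardized Karhunen–Loève coordinates of the reference measure. Thus $\gamma=N(0,1)^{\otimes\mathbb N}$, and the Cameron–Martin space is $\mathcal H=\ell^2$, with norm $|\cdot|$. We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\mathcal F_d$ for the $\sigma$-field of the first $d$ coordinates. The Wasserstein distance for the cost $|x-y|^2$ is $W_{2,\mathcal H}$.

The norm of $L^p(\gamma)$ or $L^p(\gamma;\mathcal H)$ is $\|\cdot\|_p$. The operator and trace norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. We denote by $\mathbb D^{1,2}$ the Gaussian Sobolev space, by $P_t$ the Ornstein–Uhlenbeck semigroup, and by $L=\sum_k(\partial_k^2-x_k\partial_k)$ its generator.

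### 2.2 Population transport map and model class

A function $\phi$ is $1$-convex if $h\mapsto\phi(x+h)+|h|^2/2$ is convex on $\mathcal H$ for almost every $x$. Let $\phi\in\mathbb D^{1,2}$ be $1$-convex and put $T=I+\nabla\phi$. There is a set of full measure such that
$$
\phi(x')+\tfrac12|T(x)-x'|^2\ \ge\ \phi(x)+\tfrac12|T(x)-x|^2\tag{2.1}
$$
for all $x,x'$ in this set with $x'-x\in\mathcal H$. Indeed, (2.1) is the subgradient inequality. It holds for the $1$-convex functions $\mathbb E[\phi\mid\mathcal F_n]$, which converge almost everywhere together with their gradients. Integrating (2.1) shows that $T$ is optimal from any source with bounded density to its image.

**Definition 2.1.** For $M>1$, let $\mathcal M(M)$ be the set of pairs $(\pi_0,T)$ such that $T=I+\nabla\phi$ for a centered $1$-convex $\phi\in\mathbb D^{1,2}$ and
$$
\pi_0=f_0\gamma,\qquad \pi_1:=T_\#\pi_0=f_1\gamma,\qquad M^{-1}\le f_0\le M,\qquad 0<f_1\le M .
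$$
For $s,B>0$, let $\mathcal M^s(B,M)$ be the subset on which (1.1) holds.

This is the model of Jin, Chan and Ghosh (2026), with their absolute continuity assumption made quantitative. The target density may be arbitrarily small, so the maps have no common modulus of continuity.

Let $\mathcal P_\Lambda$ be the set of centered $1$-convex $\phi\in\mathbb D^{1,2}$ with $(I+\nabla\phi)_\#\gamma\le\Lambda\gamma$. Every potential in $\mathcal M(M)$ belongs to $\mathcal P_{M^2}$.

### 2.3 Unpaired and paired observations

The unpaired minimax risk is
$$
\mathfrak R_N=\inf_{\widehat T}\ \sup_{(\pi_0,T)\in\mathcal M^s(B,M)}\mathbb E\,\|\widehat T-T\|_{L^2(\pi_0;\mathcal H)},
$$
where $\widehat T$ is a function of data with law $\pi_0^{\otimes N}\otimes\pi_1^{\otimes N}$. The paired risk $\mathfrak R_N^{\rm pair}$ is defined in the same way from $N$ independent pairs $(X_i,T(X_i)+\xi_i)$. Here $X_i\sim\pi_0$, and the coordinates of $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of $X_i$. We allow $\sigma=0$.

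## 3 Stability and stochastic analysis

Constants in this section depend only on $\Lambda$ or $M$.

### 3.1 Dimension-free stability and cylindrical approximation

The first result is a reverse Poincaré inequality on Wiener space. It requires no coordinate decay.

**Theorem 3.1.** For all $\phi,\phi'\in\mathcal P_\Lambda$,
$$
\|\nabla\phi-\nabla\phi'\|_2\le C\min\Big\{\|\phi-\phi'\|_2^{1/3},\ \|\phi-\phi'\|_1^{1/4}\Big\}.
$$

The proof is in Section S2.

**Corollary 3.2.** Let $\nu,\nu'\le\Lambda\gamma$ be probability measures, and let $T,T'$ be the optimal maps from $\gamma$ to $\nu,\nu'$. Then
$$
\|T-T'\|_2\le C\,W_{2,\mathcal H}(\nu,\nu')^{1/3}.
$$

*Proof.* By Feyel and Üstünel (2004, Theorem 4.1), the maps have potentials $\phi,\phi'\in\mathcal P_\Lambda$. For the source $\gamma_n$, the $L^2$ distance between centered Brenier potentials is at most the $W_2$ distance between their targets (Ruan, 2026, Theorem 1.1; Letrouit and Manole, 2026). Lemma S1 extends this to $\|\phi-\phi'\|_2\le W_{2,\mathcal H}(\nu,\nu')$. Now apply Theorem 3.1. ∎

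Theorem 3.1 also shows that the density bound can replace an input regularity assumption.

**Corollary 3.3.** Let $(\pi_0,T)\in\mathcal M^s(B,M)$ and $\phi_d=\mathbb E[\phi\mid\mathcal F_d]$. Then
$$
\|\nabla\phi-\nabla\phi_d\|_2\le CB^{1/3}d^{-s/3}.
$$

*Proof.* Add an independent copy of the coordinates beyond $d$, and let $\phi'$ be $\phi$ evaluated on the first $d$ coordinates and this copy. Both functions belong to $\mathcal P_{M^2}$ on the enlarged space. The Hermite expansions of $\phi-\phi_d$ and $\phi'-\phi_d$ have disjoint index sets. Hence $\|\nabla\phi-\nabla\phi'\|_2^2=2\|\nabla\phi-\nabla\phi_d\|_2^2$ and
$$
\|\phi-\phi'\|_2^2=2\|\phi-\phi_d\|_2^2\le2\sum_{k>d}\|u_k\|_2^2\le2MB^2d^{-2s}.
$$
Apply Theorem 3.1. ∎

The order $d^{-s/3}$ cannot be improved by any map whose displacement depends only on the first $d$ coordinates; see Section S4.4.

### 3.2 Stability under mixing

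With $N$ observations, a parameter cannot be distinguished from a mixture of nearby parameters that differ in exponentially many small features. We therefore need stability when the marginals are known only after mixing.

**Definition 3.4.** A function $A\in L^2(\gamma)$ is an $\eta$-envelope of $\phi$ if $\|(\phi-A)_+\|_2\le\eta$ and $\|\phi-A\|_1\le\eta$. Let $\mathcal C_\eta(A)$ be the set of parameters in $\mathcal M(M)$ whose potential has $A$ as an $\eta$-envelope. Let $\mathcal K_\eta(A)$ be the convex hull of their density pairs $(f_0,f_1)$.

Any function within $\eta$ of $\phi$ in $L^2(\gamma)$ is an $\eta$-envelope. The one-sided form is needed only for $s<1/2$.

**Theorem 3.5.** Let $0<\eta\le1$. Suppose that $(\bar f_0,\bar f_1)\in\mathcal K_\eta(A)$ and $(\bar f_0',\bar f_1')\in\mathcal K_\eta(A')$ satisfy
$$
\|\bar f_0-\bar f_0'\|_1+\|\bar f_1-\bar f_1'\|_1\le\eta^2 .
$$
Then $\|T-T'\|_2\le C_*\eta^{1/4}$ for every map $T$ in $\mathcal C_\eta(A)$ and every map $T'$ in $\mathcal C_\eta(A')$, where $C_*=C_*(M)$.

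The proof is in Section S2.3.

### 3.3 The estimator and a nonasymptotic bound

Suppose that a class $\mathcal M\subset\mathcal M(M)$ is covered by nonempty sets $\mathcal C_\eta(A_1),\dots,\mathcal C_\eta(A_J)$, where $\eta\le1$. Choose a map $T_j$ from each set. Call $i$ and $j$ *separated* if $\|T_i-T_j\|_2>C_*\eta^{1/4}$.

For a separated pair, Theorem 3.5 shows that $\mathcal K_\eta(A_i)$ and $\mathcal K_\eta(A_j)$ are at $L^1$ distance at least $\eta^2$. By the Hahn–Banach theorem, there are measurable functions $\alpha,\beta$ bounded by one and a number $t$ such that
$$
\int\alpha\,d\pi_0+\int\beta\,d\pi_1-t\quad
\begin{cases}\ \ge\eta^2/2&\text{on }\mathcal C_\eta(A_i),\\ \ \le-\eta^2/2&\text{on }\mathcal C_\eta(A_j).\end{cases}
$$
Declare $i$ the winner if $N^{-1}\sum_{n\le N}[\alpha(X_n)+\beta(Y_n)]\ge t$, and $j$ otherwise. Set $\widehat T=T_j$, where $j$ is the first index that loses no test, or $j=1$ if there is none. This use of tests between convex hulls follows Le Cam (1973) and Birgé (1983).

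**Theorem 3.6.** The estimator satisfies
$$
\sup_{\mathcal M}\ \mathbb E\|\widehat T-T\|_{L^2(\pi_0;\mathcal H)}\le C\big(\eta^{1/4}+Je^{-N\eta^4/16}\big).
$$

*Proof.* Let the true parameter lie in $\mathcal C_\eta(A_i)$. The $L^1$ bound in Theorem 3.1 gives $\|T-T_i\|_2\le C\eta^{1/4}$. By Hoeffding's inequality, $i$ wins all its tests with probability at least $1-Je^{-N\eta^4/16}$. On this event the selected index is not separated from $i$. On the complement, the error is at most $C$ by Lemma S2. ∎

## 4 Rates and minimax lower bounds

Constants may now depend on $s$, $B$, $M$ and, for paired data, $\sigma$.

### 4.1 Rate for unpaired data

**Lemma 4.1.** For $0<\eta\le1/2$, the class $\mathcal M^s(B,M)$ is covered by $J$ sets $\mathcal C_\eta(A_j)$ with
$$
\log J\le\exp\Big(C\min\big\{\eta^{-2/(2s+1)},\ \eta^{-1}\log^2(1/\eta)\big\}\Big).
$$
The first of the two bounds also holds for an $\eta$-net of the potentials in $L^2(\gamma)$.

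**Theorem 4.2.** Fix $B>0$ and $M>1$. If $s\ge1/2$, then for all sufficiently large $N$,
$$
c\,(\log N)^{-(2s+1)/8}\ \le\ \mathfrak R_N\ \le\ C\,(\log N)^{-(2s+1)/8}.
$$
If $0<s<1/2$, then for all sufficiently large $N$,
$$
c\,(\log N)^{-1/4}\ \le\ \mathfrak R_N\ \le\ C\,(\log\log N)^{1/2}(\log N)^{-1/4}.
$$

For the upper bounds, take $\eta=C(\log N)^{-(2s+1)/2}$ or $\eta=C(\log\log N)^2/\log N$. When $C$ is large, Lemma 4.1 gives $\log J\le\sqrt N$, and Theorem 3.6 applies. Lemma 4.1 is proved in Section S3.1 and the lower bounds in Section S4.

### 4.2 Construction of the hypothesis family

The lower bound uses two principal coordinates and $d\asymp\log N$ auxiliary ones. In the first coordinate, the map has a front of width $\ell$ and fixed height. The two hypotheses shift this front in opposite directions, by an amount of order $\ell$ that depends on the second coordinate. The maps then differ by order $\sqrt\ell$. Their marginals differ only by a flux of order $\ell$ along the second coordinate.

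We cancel this flux with an oscillation of wavelength $a\asymp\ell$, giving slightly more mass to points that move in one direction than to points that move in the other. The phase of the oscillation is drawn independently on exponentially many random cells in the auxiliary coordinates, so the data cannot reveal it.

Switching the phase between cells requires an auxiliary displacement of order $a^2\sqrt d$. Condition (1.1) therefore permits $a^2\asymp d^{-s-1/2}$, which gives $\sqrt\ell\asymp d^{-(2s+1)/8}$. The density bounds require $a^2d\lesssim1$. This accounts for the change at $s=1/2$.

### 4.3 Comparison with paired data

**Theorem 4.3.** Fix $s,B>0$, $M>1$ and $\sigma\ge0$. For all sufficiently large $N$,
$$
c\,(\log N)^{-\max\{1/2,\,(2s+1)/6\}}\ \le\ \mathfrak R^{\rm pair}_N\ \le\ C\,(\log N)^{-(2s+1)/6}.
$$
The lower bound holds already for $\pi_0=\gamma$ and $\sigma=0$.

The proof is in Sections S3.2 and S4.4. For $s\ge1$, the two theorems give $\mathfrak R_N\asymp(\mathfrak R_N^{\rm pair})^{3/4}$. For every $s>1/4$, they give $\mathfrak R_N^{\rm pair}=o(\mathfrak R_N)$.

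## 5 Discussion

Coordinate decay and density bounds suffice to estimate an infinite-dimensional transport map from unpaired samples. For $s\ge1$, the paired and unpaired rates are governed by the same resolution $\eta=(\log N)^{-s-1/2}$ for the potential. Pairs convert it into a map error of order $\eta^{1/3}$, and unpaired samples into an error of order $\eta^{1/4}$.

Three rate questions remain. The power of $\log\log N$ is undetermined for $s<1/2$. The paired bounds do not match for $s<1$. Finally, the unpaired lower bound varies the source. If the source is known to equal $\gamma$ and $s\ge1$, our results place the unpaired risk between $\eta^{1/3}$ and $\eta^{1/4}$.

The estimator uses $s$, $B$ and $M$, and it is not computationally practical. The density bound also excludes targets with heavier tails than the reference, such as the Gaussian–Laplace mixtures of Jin, Chan and Ghosh (2026). It would be useful to know whether a relative entropy bound can take its place.

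## References

Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Bogachev, V. I. and Kolesnikov, A. V. (2013). Sobolev regularity for the Monge–Ampère equation in the Wiener space. *Kyoto J. Math.* 53, 713–738.

Cazelles, E., Pauwels, E. and Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 257–269.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39, 7101–7112.

Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 15–46.

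Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 3321–3357.

Fang, S. and Nolot, V. (2014). Sobolev estimates for optimal transport maps on Gaussian spaces. *J. Funct. Anal.* 266; arXiv:1207.4907.

Feyel, D. and Üstünel, A. S. (2004). Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. *Probab. Theory Related Fields* 128, 347–385.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 1166–1194.

Jin, X., Chan, K. and Ghosh, R. P. (2026). Sieve estimation of optimal transport maps from paired data in Gaussian spaces. arXiv:2609.09089.

Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. *Proc. 49th IEEE FOCS*, 189–198.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

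Letrouit, C. and Manole, T. (2026). Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52; arXiv:2107.12364.

Mérigot, Q. (2026). Preprint on the sharp $W_1$ stability of Brenier maps, Theorem 3.1, as reported in Wang and Wang (2026b).

OpenAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.

Ponnoprat, D. and Imaizumi, M. (2025). Minimax rates of estimation for optimal transport map between infinite-dimensional spaces. arXiv:2505.13570.

Pooladian, A.-A., Divol, V. and Niles-Weed, J. (2023). Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. arXiv:2301.11302.

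Ruan, Y. (2026). Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

Wang, S. and Wang, X. (2026a). Quantitative stability of optimal transport via regularization. arXiv:2610.09640.

Wang, S. and Wang, X. (2026b). One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534.

---

# Supplementary Material

## S1 Regular potentials

Call $\psi\in\mathcal P_\Lambda$ *regular* if it is a smooth function of finitely many coordinates and $I+\nabla^2\psi$ is positive definite everywhere. We use two published facts.

- If $\nu\le\Lambda\gamma$ is a probability measure, the optimal coupling of $\gamma$ and $\nu$ for the Cameron–Martin cost is unique (Feyel and Üstünel, 2004, Theorem 4.1).
- The Brenier map between two smooth positive probability densities on $\mathbb R^n$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019).

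For $\nu=r\gamma$, put $\nu_n=(P_{1/n}\mathbb E[r\mid\mathcal F_n])\gamma$.

**Lemma S1.** The operation $\nu\mapsto\nu_n$ does not increase $W_{2,\mathcal H}$. If $\phi\in\mathcal P_\Lambda$ and $\nu=(I+\nabla\phi)_\#\gamma$, the centered potentials $\psi_n$ of the optimal maps from $\gamma$ to $\nu_n$ are regular and converge to $\phi$ in $\mathbb D^{1,2}$.

*Proof.* Let $Y\sim\nu$ and $Z\sim\gamma$ be independent. Then $\nu_n$ is the law of
$$
\big(e^{-1/n}Y_{\le n}+(1-e^{-2/n})^{1/2}Z_{\le n},\ Z_{>n}\big).
$$
Using the same $Z$ for two coupled variables proves the first claim.

The density of $\nu_n$ is smooth, positive, $\mathcal F_n$-measurable and at most $\Lambda$. Hence $\psi_n$ is regular. Since the operation fixes $\gamma$, the first claim gives $\|\nabla\psi_n\|_2\le\|\nabla\phi\|_2$.

The couplings $(I,I+\nabla\psi_n)_\#\gamma$ are tight in the product topology, because $\nu_n\to\nu$ in total variation. Every limit is optimal, by lower semicontinuity of the cost, and therefore equals $(I,I+\nabla\phi)_\#\gamma$. It follows that $\int F\,\partial_k\psi_n\,d\gamma\to\int F\,\partial_k\phi\,d\gamma$ for every bounded continuous $F$. Thus $\nabla\psi_n\to\nabla\phi$ weakly in $L^2$, and the norm bound makes the convergence strong. The Poincaré inequality gives convergence of the potentials. ∎

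The next estimate starts from the Jacobian identity used in transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). The weight allows us to treat unbounded displacements without a logarithmic loss.

**Lemma S2.** Let $\psi,\psi'\in\mathcal P_\Lambda$ be regular, and put
$$
\Xi=1+\|\nabla^2\psi\|_{\rm op}+\|\nabla^2\psi'\|_{\rm op}+|L\psi|+|L\psi'|.
$$
Then $L\psi\ge-\log\Lambda$ and
$$
\int\big(1+|\nabla\psi|^2+|\nabla\psi'|^2\big)\,\Xi\,d\gamma\le C.\tag{S1}
$$
Moreover, $\|\nabla\phi\|_4\le C$ for every $\phi\in\mathcal P_\Lambda$.

*Proof.* The change of variables formula and the density bound give
$$
\log\det(I+\nabla^2\psi)\ge\langle x,\nabla\psi\rangle+\tfrac12|\nabla\psi|^2-\log\Lambda .
$$
In terms of the eigenvalues $\lambda_i>-1$ of $\nabla^2\psi$, this reads
$$
L\psi+\log\Lambda\ \ge\ \sum_i\big[\lambda_i-\log(1+\lambda_i)\big]+\tfrac12|\nabla\psi|^2 .
$$
Each summand is nonnegative and at least $|\lambda_i|/2-1$. This proves the first claim. With $\Theta_\psi=L\psi+\log\Lambda+2$, it also gives
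$$
\Theta_\psi\ge1+\tfrac12\|\nabla^2\psi\|_{\rm op}+\tfrac12|\nabla\psi|^2,\qquad\Xi\le C(\Theta_\psi+\Theta_{\psi'}).\tag{S2}
$$

Let $\chi_R\uparrow1$ be smooth compactly supported cutoffs with $|\nabla\chi_R|\le1/R$. Since $\int\chi_RL\psi\,d\gamma\to0$, (S2) gives $\|\nabla\psi\|_2\le C$.

Now let $\vartheta$ be one of $\psi$, $\psi'$ and $(\psi+\psi')/2$. In each case $\Theta_\vartheta\ge0$, $\nabla^2\vartheta\succeq-I$ and $\|\nabla\vartheta\|_2\le C$. Let $F\ge0$ be smooth and bounded, with $0\le F'\le1$. As $R\to\infty$,
$$
\int\chi_RF(|\nabla\vartheta|^2)L\vartheta\,d\gamma
=-2\int\chi_RF'(|\nabla\vartheta|^2)\langle\nabla^2\vartheta\,\nabla\vartheta,\nabla\vartheta\rangle\,d\gamma+o(1)
\le2\|\nabla\vartheta\|_2^2+o(1).
$$
Let $R\to\infty$ and then $F(t)\uparrow1+t$. Monotone convergence gives
$$
\int(1+|\nabla\vartheta|^2)\,\Theta_\vartheta\,d\gamma\le C.\tag{S3}
$$
The mixed term satisfies
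$$
|\nabla\psi'|^2\Theta_\psi\le2|\nabla\psi+\nabla\psi'|^2(\Theta_\psi+\Theta_{\psi'})+2|\nabla\psi|^2\Theta_\psi ,
$$
and $\Theta_\psi+\Theta_{\psi'}=2\Theta_{(\psi+\psi')/2}$. Its integral is therefore bounded by (S3), and the other mixed term is symmetric. This proves (S1).

Finally, (S2) and (S3) bound $\|\nabla\psi\|_4$. The bound extends to $\mathcal P_\Lambda$ by Lemma S1 and Fatou's lemma. ∎

## S2 Proofs of the stability results

Throughout this section, $\psi$ and $\psi'$ are regular potentials on a common $\mathbb R^n$, $g=\psi-\psi'$ and $b=\nabla g$. Maps of $\mathbb R^n$ act as the identity on the remaining coordinates.

### S2.1 A stopped flow

We move each point along $b$ and discard trajectories that meet too much curvature. Estimating along trajectories in this way is in the spirit of Crippa and De Lellis (2008).

**Lemma S3.** For every $h>0$ there are a measurable set $G\subset\mathbb R^n$ and a measurable map $Q=I+v$ such that:

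1. $Q_\#\gamma\le3\gamma$ and $|v|\le2h|b|$;
2. $\int_{G^c}|b|^2\,d\gamma\le Ch$;
3. both $g\circ Q-g$ and $\mathcal J:=\langle\nabla\psi,v\rangle-\tfrac12|v|^2-\psi'\circ Q+\psi'$ are at least $\tfrac h2|b|^2\mathbf 1_G$.

*Proof.* Let $x_t$ solve $\dot x_t=b(x_t)$ with $x_0=x$. Let $\tau(x)$ be the time at which $\int_0^t\Xi(x_r)\,dr$ reaches $1/10$. Up to this time, Gronwall's inequality gives $|b(x_t)|\le e^{1/10}|b(x)|$. The solution therefore exists up to $\tau$, and $\tau\le1/10$ because $\Xi\ge1$. Integrating the Hessians along the trajectory gives
$$
|b(x_t)-b(x)|\le\tfrac18|b(x)|,\qquad|\nabla\psi'(x_t)-\nabla\psi'(x)|\le\tfrac18|b(x)|,\qquad t\le\tau.\tag{S4}
$$

On $\{\tau>t\}$ the map $x\mapsto x_t$ is injective. Its Jacobian relative to $\gamma$ is $\exp\int_0^tLg(x_r)\,dr\ge1/2$. Hence, for measurable $F\ge0$,
$$
\int_{\{\tau>t\}}F(x_t)\,d\gamma(x)\le2\int F\,d\gamma.\tag{S5}
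$$

Set $G=\{\tau>h\}$. Put $Q(x)=x_h$ on $G$ and $Q(x)=x$ elsewhere. Part 1 follows from (S4) and (S5). For $x\notin G$, (S4) gives
$$
|b(x)|^2=10|b(x)|^2\int_0^\tau\Xi(x_t)\,dt\le20\int_0^h\mathbf 1_{\{\tau>t\}}\,(|b|^2\Xi)(x_t)\,dt .
$$
Part 2 follows from (S5) and (S1).

Both expressions in part 3 vanish outside $G$. On $G$ we have $h<1/10$, and (S4) gives
$$
g(x_h)-g(x)=\int_0^h|b(x_t)|^2dt\ge\tfrac{49}{64}h|b(x)|^2,
$$
$$
\mathcal J(x)=\int_0^h\langle\nabla\psi(x)-\nabla\psi'(x_t),b(x_t)\rangle\,dt-\tfrac12|v(x)|^2\ge\big(\tfrac{47}{64}-\tfrac{81}{128}h\big)h|b(x)|^2 .
$$
Both right sides are at least $h|b(x)|^2/2$. ∎

### S2.2 Proof of Theorem 3.1

By Lemma S1, it suffices to consider regular potentials. Integrating the first inequality in part 3 of Lemma S3 and using parts 1 and 2 gives
$$
\|b\|_2^2\le8h^{-1}\|g\|_1+Ch .
$$
Optimizing in $h$ proves the $L^1$ bound.

For the $L^2$ bound we truncate $g$, as in Ruan (2026) and Wang and Wang (2026b). Fix $t>0$. The vector field $t\arctan(g/t)(1+|b|^2)b$ is integrable by Lemma S2. Its Gaussian divergence is
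$$
\frac{|b|^2+|b|^4}{1+g^2/t^2}+t\arctan(g/t)\big[(1+|b|^2)Lg+2\langle\nabla^2g\,b,b\rangle\big].
$$
By (S1), the second term has $L^1$ norm at most $Ct$. Integrating against $\chi_R$ and letting $R\to\infty$ gives
$$
\int\frac{|b|^2+|b|^4}{1+g^2/t^2}\,d\gamma\le Ct .
$$
Thus $\int_{\{|g|\le t\}}|b|^2d\gamma\le Ct$. By the Cauchy–Schwarz inequality,
$$
\int_{\{|g|>t\}}|b|^2d\gamma\le(Ct)^{1/2}\Big(\int_{\{|g|>t\}}(1+g^2/t^2)\,d\gamma\Big)^{1/2}\le Ct^{-1/2}\|g\|_2 .
$$
Take $t=\|g\|_2^{2/3}$. ∎

### S2.3 Proof of Theorem 3.5

Write $\bar f_j=\sum_ip_if_{j,i}$ for $j=0,1$, a finite mixture of parameters in $\mathcal C_\eta(A)$ with potentials $\phi_i$. Use primes for the second mixture.

By Lemma S1, there are regular $\psi,\psi'\in\mathcal P_{M^2}$ with $\|\psi-A\|_1\le2\eta$ and $\|\psi'-A'\|_1\le2\eta$. Theorem 3.1 gives
$$
\|\nabla\phi-\nabla\psi\|_2\le C\eta^{1/4}\quad\text{for every potential }\phi\text{ in }\mathcal C_\eta(A),\tag{S6}
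$$
and likewise for $A'$. It is therefore enough to prove $\|b\|_2\le C\eta^{1/4}$. Apply Lemma S3 with $h=\sqrt\eta$.

*Coupling.* Let $(\omega,X,Y)$ be distributed as follows: $\omega$ has law $(p_i)$, $X$ has conditional density $f_{0,\omega}$, and $Y=X+\nabla\phi_\omega(X)$. Define $(\omega',X',Y')$ from the second mixture. Couple $Y$ and $Y'$ so that $E=\{Y=Y'\}$ has $\mathbb P(E^c)\le\eta^2$. Given $(Y,Y')$, draw $(\omega,X)$ and $(\omega',X')$ independently from their conditional laws given $Y$ and $Y'$, respectively.

On $E$, apply (2.1) to $\phi_\omega$ at $(X,X')$ and to $\phi'_{\omega'}$ at $(X',Q(X))$. This is allowed because the mixtures are finite, all three points have laws absolutely continuous with respect to $\gamma$, and their differences lie in $\mathcal H$. Adding the two inequalities gives
$$
\langle\nabla\phi_\omega(X),v(X)\rangle-\tfrac12|v(X)|^2\le\phi_\omega(X')-\phi_\omega(X)+\phi'_{\omega'}(Q(X))-\phi'_{\omega'}(X').
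$$
Replacing the potentials by $\psi$ and $\psi'$, we obtain on $E$
$$
\mathcal J(X)\le g(X')-g(X)+\mathcal R+|\nabla\phi_\omega(X)-\nabla\psi(X)|\,|v(X)|,\tag{S7}
$$
where
$$
\mathcal R=(\phi_\omega-\psi)_+(X')+(\phi'_{\omega'}-\psi')_+(Q(X))+|\phi_\omega-\psi|(X)+|\phi'_{\omega'}-\psi'|(X').
$$

*The remainder.* The last two terms of $\mathcal R$ each have mean at most $3M\eta$. In the first term, $X'$ may be correlated with $\omega$. The bound on the target densities limits this correlation.

Given $(Y,X')$, the probability that $\omega=i$ is $p_if_{1,i}(Y)/\bar f_1(Y)$. Put $F_i=(\phi_i-A)_+$. The Cauchy–Schwarz inequality gives
$$
\mathbb E F_\omega(X')\le\Big(\int\frac{\sum_ip_if_{1,i}^2}{\bar f_1}\,d\gamma\Big)^{1/2}\Big(\sum_ip_i\,\mathbb EF_i(X')^2\Big)^{1/2}\le\sqrt M\cdot\sqrt M\,\eta .
$$
Since $\mathbb E|A-\psi|(X')\le2M\eta$, the first term of $\mathcal R$ has mean at most $3M\eta$. The second term is handled in the same way, because $Q(X)$ is conditionally independent of $\omega'$ given $Y'$ and has law at most $3M\gamma$. Hence $\mathbb E\mathcal R\le C\eta$.

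*Conclusion.* Lemma S2 and the Poincaré inequality give $\|g\|_2+\|b\|_4\le C$. Therefore
$$
\big|\mathbb E\,\mathbf 1_E[g(X')-g(X)]\big|\le\|g\|_2\|\bar f_0'-\bar f_0\|_2+C\,\mathbb P(E^c)^{1/2}\le C\eta .
$$
By (S6) and Lemma S3, the last term of (S7) has mean at most $Ch\eta^{1/4}\|b\|_2$. Lemma S3 also gives
$$
\mathbb E\,\mathbf 1_E\mathcal J(X)\ge\tfrac h2\big(M^{-1}\|b\|_2^2-Ch-C\eta\big).
$$
Insert these bounds in (S7) and divide by $h=\sqrt\eta$. We obtain
$$
\|b\|_2^2\le C\sqrt\eta+C\eta^{1/4}\|b\|_2 ,
$$
and hence $\|b\|_2\le C\eta^{1/4}$. ∎

## S3 Proofs of the upper bounds

### S3.1 Proof of Lemma 4.1

Expand $\phi=\sum_{\alpha\ne0}c_\alpha H_\alpha$ in the orthonormal Hermite basis, and put $w(\alpha)=\sum_kk^{2s}\alpha_k$. Since $\|u_k\|_2^2=\sum_\alpha\alpha_kc_\alpha^2$, condition (1.1) gives $\sum_\alpha w(\alpha)c_\alpha^2\le MB^2$.

Discarding the indices with $w(\alpha)>R:=4MB^2/\eta^2$ changes $\phi$ by at most $\eta/2$ in $L^2$. For every $t>0$, the number $p$ of remaining indices satisfies
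$$
\log p\le tR-\sum_{k\ge1}\log(1-e^{-tk^{2s}})\le tR+C_st^{-1/(2s)},
$$
by comparison with an integral. The choice $t=R^{-2s/(2s+1)}$ gives $\log p\le C\eta^{-2/(2s+1)}$. A ball of radius $\sqrt MB$ in $\mathbb R^p$ has an $\eta/2$-net of cardinality at most $(C/\eta)^p$. This proves the first bound.

For the second bound, let $\Lambda=M^2$. If $\psi$ is regular and $F\ge0$ is smooth with compact support, Lemma S2 gives
$$
\int F(P_t\psi-\psi)\,d\gamma=\int_0^t\!\!\int(P_rF)\,L\psi\,d\gamma\,dr\ge-t\log\Lambda\int F\,d\gamma .
$$
By Lemma S1, every $\phi\in\mathcal P_\Lambda$ therefore satisfies
$$
\phi\le A_\phi:=P_t\phi+t\log\Lambda,\qquad\|A_\phi-\phi\|_1=t\log\Lambda .
$$
Take $t=\eta/(2\log\Lambda)$. Any function within $\eta/2$ of $A_\phi$ in $L^2$ is then an $\eta$-envelope of $\phi$.

Truncating $P_t\phi$ to degree $m$ in the first $D$ coordinates changes it by at most $\sqrt MB(e^{-tm}+D^{-s})$. This is at most $\eta/4$ for some $m\le C\eta^{-1}\log(1/\eta)$ and $D\le C\eta^{-1/s}$. The truncated functions lie in a bounded subset of a space of dimension at most $(D+1)^m$. An $\eta/4$-net of this set gives the second bound. ∎

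### S3.2 Upper bound in Theorem 4.3

By Lemma 4.1, Lemma S1 and Theorem 3.1, there are regular potentials $\psi_1,\dots,\psi_J$, with $\log J\le\sqrt N$, such that every potential in the class satisfies
$$
\|\nabla\phi-\nabla\psi_i\|_2\le\delta:=C(\log N)^{-(2s+1)/6}
$$
for some $i$. Call $i$ and $j$ separated if $b=\nabla\psi_i-\nabla\psi_j$ has $\|b\|_2>4M\delta$. For an observed pair $(X,Y)$, put
$$
\zeta=\big\langle Y-X-\tfrac12(\nabla\psi_i+\nabla\psi_j)(X),\ b(X)\big\rangle .
$$
This is a finite sum, and $\mathbb E\zeta^2\le C_1$ by the $L^4$ bound in Lemma S2.

Suppose that $i$ approximates the truth and is separated from $j$. Then
$$
\mathbb E\zeta\ge\tfrac12\|b\|_{L^2(\pi_0)}^2-\sqrt M\delta\|b\|_{L^2(\pi_0)}\ge4\delta^2 .
$$
Clipping $\zeta$ at $\pm C_1/\delta^2$ changes its mean by at most $\delta^2$. Decide between $i$ and $j$ by the sign of the sample mean of the clipped variables. By Hoeffding's inequality, the error probability is at most $e^{-cN\delta^8}$. The selection rule of Section 3.3 then has risk at most $C(\delta+Je^{-cN\delta^8})\le C\delta$. ∎

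## S4 Proofs of the minimax lower bounds

Let $d=\lceil10\log N\rceil$. We work on $\mathbb R^2\times\mathbb R^d$ and write $z$ for the last block. All later coordinates are standard Gaussian and are fixed by the maps. We use the bounds
$$
\gamma_d\{|z|>2\sqrt d\}\le e^{-d/2},\qquad\gamma_d\big(B(z_0,\sqrt d/10)\big)\le(e/100)^{d/2}\le e^{-d}.\tag{S8}
$$
The second holds for every $z_0$, by the formula for the volume of a ball. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$.

### S4.1 Random cells

We need small cells whose cutoff functions have gradient of order $\sqrt d$. Related random constructions appear in Kindler et al. (2008) and Liu (2026). We also need a trace-norm bound on the Hessian and a finite range of dependence.

**Lemma S4.** There are independent random marks at the sites $k/200$, $k\in\mathbb Z^d$, which determine finitely many smooth functions $w_k:\mathbb R^d\to[0,1]$ and open sets $O_k\subset\{w_k=1\}$ with the following properties.

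1. The supports of the $w_k$ are disjoint, have diameter at most $\sqrt d/100$, and lie in $\{|z|\le4\sqrt d\}$.
2. $|\nabla w_k|\le C\sqrt d$ and $\|\nabla^2w_k\|_{\rm tr}\le Cd$, for an absolute constant $C$.
3. $\mathbb P(z\in\bigcup_kO_k)\ge1/200$ whenever $|z|\le2\sqrt d$.
4. The values and derivatives of the $w_k$ at $z$, and the events $\{z\in O_k\}$, depend only on the marks at sites within $\sqrt d/40$ of $z$.

*Proof.* We first work with the sites $k\in\mathbb Z^d$. Let the marks $U_k$ be independent and uniform on $k+[0,1)^d$. Let $r$ be the radius of a ball of volume $1/100$. There is an absolute constant $\beta$ with $\beta r^2\ge d$. Put
$$
\Sigma_k(z)=\sum_{0<|j-k|\le3\sqrt d}e^{\beta(|z-U_k|^2-|z-U_j|^2)},\qquad w_k=\chi(4\Sigma_k),\qquad O_k=\{\Sigma_k<1/4\}.
$$

The support of $w_k$ lies in the convex set $K_k$ of points strictly closer to $U_k$ than to each $U_j$ in the sum. This set contains $U_k$. It contains no point at distance $\sqrt d$ from $U_k$, since such a point is closer to the mark of its own cube, and that mark occurs in the sum. Hence $K_k\subset B(U_k,\sqrt d)$.

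If $K_j$ and $K_k$ met with $j\ne k$, then $|j-k|\le3\sqrt d$, which contradicts their definition. So the supports are disjoint. Only sites within $5\sqrt d$ of $z$ affect the functions at $z$.

Each term of $\Sigma_k$ is the exponential of an affine function with gradient of length at most $8\beta\sqrt d$. Thus $|\nabla\Sigma_k|\le C\sqrt d\,\Sigma_k$ and $\|\nabla^2\Sigma_k\|_{\rm tr}\le Cd\,\Sigma_k$. Since $\Sigma_k\le1/2$ on the support of $w_k$, part 2 follows.

Fix $z$ and put $R_j=(|z-U_j|/r)^d$. The expected number of indices with $R_j\le t$ is $t/100$. If $R_k\le1<R_j$, the $j$th term of $\Sigma_k(z)$ is at most
$$
\exp\big(-\beta r^2(R_j^{2/d}-1)\big)\le R_j^{-2}.
$$
Consider the event that $R_j>1$ for all $j\ne k$ and $\sum_{j\ne k}R_j^{-2}<1/4$. It is independent of $U_k$. By Markov's inequality, it has probability at least $1-1/100-4/100$. Therefore
$$
\mathbb P\Big(z\in\bigcup_kO_k\Big)\ge\tfrac{95}{100}\sum_k\mathbb P(R_k\le1)\ge\tfrac1{200}.
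$$

Finally, replace $z$ by $200z$, and keep the functions whose sites have norm at most $3\sqrt d$. ∎

### S4.2 A front and its perturbations

We construct the inverse maps. Fix $\epsilon\in(0,1/10)$, small in terms of $s$, $B$ and $M$, and let $0<\ell<1$. Choose a smooth even $\tilde\chi\ge0$ supported in $\{1\le|t|\le2\}$, with $\int\tilde\chi=\int\chi$. Define an odd function $\varrho$ by
$$
\varrho'(t)=1-(1-\ell)\big[\chi(t/\epsilon)-\epsilon\tilde\chi(t)\big].
$$
Then $\varrho(t)=\ell t$ for $|t|\le\epsilon$, and $\varrho(t)=t$ for $|t|\ge2$. Also $|\varrho(t)-t|\le C\epsilon$ and $\ell\le\varrho'\le1+C\epsilon$, with $\varrho'(t)\ge1$ for $|t|\ge1$.

Put
$$
S_0(y_1,y_2,z)=(\varrho(y_1),y_2,z),\qquad D=\nabla S_0,\qquad\nu=(S_0^{-1})_\#\gamma_{d+2}.
$$
The density of $\nu$ relative to $\gamma_{d+2}$ lies in $(0,1+C\epsilon]$.

Suppose that a smooth function $V$ satisfies
$$
\|D^{-1/2}\nabla^2V\,D^{-1/2}\|_{\rm tr}+|\langle S_0,\nabla V\rangle|+|\nabla V|\le\epsilon\quad\text{everywhere}.\tag{S9}
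$$
Then $S=S_0+\nabla V$ is the gradient of a uniformly convex function. Hence $T=S^{-1}$ is a diffeomorphism and the gradient of a convex function, and its displacement is bounded by $C\epsilon$. By a change of variables,
$$
\frac{d(T_\#\gamma_{d+2})}{d\nu}=\det\big(I+D^{-1/2}\nabla^2V\,D^{-1/2}\big)\,e^{-\langle S_0,\nabla V\rangle-|\nabla V|^2/2}\in[e^{-C\epsilon},e^{C\epsilon}].\tag{S10}
$$
Let $\pi_1$ be the probability measure proportional to $(1+\theta)\nu$, where $|\theta|\le\epsilon$, and let $\pi_0=S_\#\pi_1$. By (S10), $(\pi_0,T)\in\mathcal M(M)$ when $\epsilon$ is small.

### S4.3 Lower bound in Theorem 4.2

The classes grow as $s$ decreases, so we may assume $s\ge1/2$.

**Step 1: the maps.** Choose a smooth $1$-periodic function $p$ with $|p|,|p'|,|p''|\le\epsilon/2$ and $p(t)=c_1t^2/2$ on $[-1/4,1/4]$, for some $c_1>0$. Choose a smooth odd function $q$, supported in $[-1,1]$ and equal to $\epsilon/2$ on $[1/4,3/4]$. Set
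$$
a^2=c_2d^{-s-1/2},\qquad\ell=c_3a ,
$$
where $c_2$ and $c_3$ are small constants chosen after $\epsilon$ and $c_1$.

Add to each mark in Lemma S4 an independent phase $\omega_k$, uniform on $[0,1]$. For $y=(y_1,y_2)$, define
$$
W(y)=y_1\chi(y_1)q(y_2),\qquad\Gamma(y_2,z)=a^2\chi(y_2/4)\sum_kw_k(z)\,p(y_2/a+\omega_k).
$$
Let $V^\pm=\pm\ell W+\Gamma$, with corresponding maps $S^\pm$ and $T^\pm$.

We check (S9). Since $\partial_1^2W=0$ wherever $\varrho'<1$, the matrix $\ell D^{-1/2}\nabla^2W\,D^{-1/2}$ has diagonal entries $O(\ell)$ and off-diagonal entries $O(\sqrt\ell)$, all in its leading $2\times2$ block. The other contributions of $\ell W$ are $O(\ell)$. By Lemma S4,
$$
|\partial_2\Gamma|\le Ca,\qquad|\nabla_z\Gamma|\le Ca^2\sqrt d,\qquad\|\nabla^2\Gamma\|_{\rm tr}\le\epsilon/2+C(a\sqrt d+a^2d).
$$
Moreover, $\Gamma$ vanishes unless $|y_2|\le8$ and $|z|\le4\sqrt d$, so $|\langle S_0,\nabla\Gamma\rangle|\le C(a+a^2d)$. Since $a^2d\le c_2$, (S9) holds for small $c_2$ and large $N$.

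The displacement of $T^\pm$ satisfies, at every point,
$$
\sum_kk^{2s}u_k^2\le C\epsilon^2+C(d+2)^{2s}a^4d\le B^2 .
$$
Thus (1.1) holds for every source.

**Step 2: separation.** Let $\mathcal B=\{|x_1|\le\epsilon\ell/2,\ 0.4\le x_2\le0.6\}$. On $\mathcal B$, the second coordinate of $T^\pm$ lies in $[1/4,3/4]$. For such $y_2$, the first coordinate of $S^\pm$ is strictly increasing in $y_1$, and it equals $\ell(y_1\pm\epsilon/2)$ when $|y_1|\le\epsilon$. Hence, for every value of the marks,
$$
T_1^\pm=x_1/\ell\mp\epsilon/2\quad\text{on }\mathcal B,\qquad\gamma(\mathcal B)\ge c\,\ell.\tag{S11}
$$

**Step 3: the difference between the mean sources.** In Steps 3–5, $\mathbb E$ includes averaging over the marks.

Let $\mathsf S^\pm(y)=(\varrho(y_1),y_2)\pm\ell\nabla W(y)$ be the planar maps. Let $m^\pm$ be the Lebesgue density of the image of the planar marginal of $\nu$ under $\mathsf S^\pm$. By the planar form of (S10) and the entry bounds in Step 1, $m^\pm$ is the standard Gaussian density multiplied by $1+O(\ell)$.

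Outside the box $[-2,2]\times[-1,1]$, both $m^+$ and $m^-$ equal the Gaussian density. Reflection in the second coordinate exchanges them. Thus $\delta=m^+-m^-$ is smooth, supported in this box, odd in $x_2$, and bounded by $C\ell$.

For $y$ outside the box, $S^+=S^-$. For $y$ in the box,
$$
S^\pm(y,z)=(\mathsf S^\pm(y),z)+\nabla\Gamma(y_2,z),
$$
and the law of $\nabla\Gamma(y_2,z)$ does not depend on $y_2$, because the phases are uniform. Let $Z\sim\gamma_d$ be independent of the marks, and write $(\zeta_2,\zeta_z)=\nabla\Gamma(0,Z)$. For every bounded measurable $\Upsilon$,
$$
\mathbb E\int\Upsilon\,d(S^+_\#\nu-S^-_\#\nu)=\mathbb E\int_{\mathbb R^2}\delta(x)\,\Upsilon(x+\zeta_2e_2,\ Z+\zeta_z)\,dx .
$$

The computation in (S10), applied in the variable $z$ alone, shows that $Z+\zeta_z$ has a density $j\le2$ relative to $\gamma_d$. So $\mathbb E(S^+_\#\nu-S^-_\#\nu)$ has density
$$
\Delta(x,z)=j(z)\,\mathbb E\big[\delta(x-\zeta_2e_2)\mid Z+\zeta_z=z\big]
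$$
relative to $dx\otimes\gamma_d$. This function is smooth in $x$, vanishes for $x\notin[-2,2]^2$, and has zero integral in $x_2$. The flux
$$
F(x,z)=\int_{-\infty}^{x_2}\Delta\big((x_1,t),z\big)\,dt
$$
therefore also vanishes for $x\notin[-2,2]^2$, and $|\Delta|+|F|\le C\ell$.

**Step 4: cancelling the flux.** For $|z|\le2\sqrt d$, let $E(y_2,z)$ be the event that, for some $k$,
$$
z\in O_k\qquad\text{and}\qquad y_2/a+\omega_k\in[-\tfrac14,\tfrac14]+\mathbb Z .
$$
Its probability $\varpi(z)$ does not depend on $y_2$ and is at least $1/400$. If $|y_2|<4$, then on this event $\nabla\Gamma=\zeta e_2$, where $\zeta$ is conditionally uniform on $[-a',a']$ with $a'=c_1a/4$.

Let $\rho$ be a smooth probability density supported in $[-a',a']$, with $|\rho|\le C/a'$ and $|\rho'|\le C/a'^2$. With $x=\mathsf S^+(y)$, define
$$
\theta(y,z)=-\mathbf 1_{E(y_2,z)}\,\frac{2a'}{\varpi(z)\,m^+(x)}\ \frac{\partial}{\partial t}\Big[F(x+te_2,z)\rho(t)\Big]_{t=\partial_2\Gamma(y_2,z)}
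$$
for $|z|\le2\sqrt d$, and $\theta=0$ otherwise.

This function vanishes unless $x\in[-3,3]^2$. There we have $|y_2|<4$ and $m^+(x)\ge c$. Hence $|\theta|\le C(\ell+\ell/a')\le\epsilon$ for small $c_3$. The derivative in $t$ integrates to zero over $[-a',a']$, so
$$
\mathbb E\,\theta(y,z)=0\quad\text{for all }(y,z).\tag{S12}
$$

Wherever $\theta\ne0$, the map $S^+$ sends $(y,z)$ to $(x+\zeta e_2,z)$. For $|z|\le2\sqrt d$, the density of $\mathbb E\,S^+_\#(\theta\nu)$ relative to $dx\otimes\gamma_d$ is therefore
$$
-\int\big[\Delta(x,z)\rho(t)+F(x,z)\rho'(t)\big]\,dt=-\Delta(x,z).\tag{S13}
$$

Put $\kappa=1+\int\theta\,d\nu$. Define two priors by drawing the marks and setting
$$
\pi_1^+=\kappa^{-1}(1+\theta)\nu,\qquad\pi_1^-=\nu,\qquad\pi_0^\pm=S^\pm_\#\pi_1^\pm .
$$
By Step 1 and Section S4.2, both priors are supported in $\mathcal M^s(B,M)$.

Consider the measures before division by $\kappa$. By (S12), their mean targets are equal. By (S13), their mean sources agree on $\{|z|\le2\sqrt d\}$. By (S8), the mean sources are within $Ce^{-d/2}$ in total variation.

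**Step 5: the laws of the data.** Fix one of the priors, taking $\theta=0$ and $\kappa=1$ for the second. Let $\mathsf p$ be the product of the unnormalized densities at the $2N$ observations. Let $\bar{\mathsf p}$ be the product of their means, which is a probability density.

Each unnormalized density, at a point with last block $z$, depends only on marks at sites within $\sqrt d/20$ of $z$. For the target, this follows from Lemma S4. For the source, note that $S^\pm$ moves the last block by at most $Ca^2\sqrt d\le\sqrt d/40$. If two configurations have the same marks within $\sqrt d/20$ of $z$, the preimage under one is therefore also the preimage under the other. The values of $\theta$ and of the Jacobian agree there.

Let $\mathcal A$ be the set of samples whose last blocks are pairwise more than $\sqrt d/10$ apart. By independence of the marks, $\mathbb E\,\mathsf p=\bar{\mathsf p}$ on $\mathcal A$. By (S8), the sample falls outside $\mathcal A$ with probability at most $2MN^2e^{-d}$. The same independence, together with (S12) and (S8), gives $\mathbb E(\kappa-1)^2\le e^{-d}$.

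The marginal density of the data is $\mathbb E[\kappa^{-2N}\mathsf p]$. On $\mathcal A$, the contribution of the event $\{\kappa\ge1-N^{-2}\}$ is at most $(1-N^{-2})^{-2N}\bar{\mathsf p}$. Consequently,
$$
\int\big(\mathbb E[\kappa^{-2N}\mathsf p]-\bar{\mathsf p}\big)_+\le N^4e^{-d}+2MN^2e^{-d}+(1-N^{-2})^{-2N}-1\longrightarrow0 .
$$
By Step 4, the products $\bar{\mathsf p}$ for the two priors are within $CNe^{-d/2}\to0$ in total variation. So the total variation distance between the two marginal laws of the data tends to zero.

**Step 6: conclusion.** By (S11), the restrictions of $T_1^\pm$ to $\mathcal B$ are nonrandom, and every estimator satisfies
$$
\|(\widehat T_1-T_1^+)\mathbf 1_{\mathcal B}\|_2+\|(\widehat T_1-T_1^-)\mathbf 1_{\mathcal B}\|_2\ge c\sqrt\ell .
$$
Integrate this inequality against the minimum of the two marginal densities, and use $f_0\ge1/M$. The sum of the two Bayes risks is then at least $c\sqrt\ell$ for large $N$. Since $\sqrt\ell\asymp d^{-(2s+1)/8}$, the proof is complete. ∎

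### S4.4 Lower bound in Theorem 4.3 and sharpness of Corollary 3.3

Take $\pi_0=\gamma$ and $\sigma=0$. Noisy data can be simulated from noiseless data, so the bound extends to every $\sigma$.

By Lemma S4, (S8) and Fubini's theorem, we may fix marks for which $\gamma_d(\bigcup_kO_k)\ge1/400$. Choose a smooth function $q$ supported in $(-\epsilon,\epsilon)$, with $|q|,|q'|,|q''|\le\epsilon/4$ and $q(t)=c_1t$ on $[-\epsilon/2,\epsilon/2]$, for some $c_1>0$. Let the $\omega_k$ be independent uniform signs, and put
$$
V=\ell\,q(y_1)\sum_k\omega_kw_k(z),\qquad\ell=c_2\min\{d^{-1},d^{-(2s+1)/3}\}.
$$
The left side of (S9) is at most $\epsilon/4+C(\sqrt{\ell d}+\ell d)$. Thus (S9) holds for small $c_2$, and (S10) gives $(\gamma,T)\in\mathcal M(M)$.

Consider the map obtained by keeping only the $k$th term of $V$. It is a bijection that agrees with $S_0$ outside $\{|y_1|<\epsilon,\ w_k(z)>0\}$. It therefore maps this set onto $\{|x_1|<\epsilon\ell,\ w_k(z)>0\}$. It follows that the restriction of $T$ to the cell $\{w_k>0\}$ depends only on $\omega_k$. It also follows that the last block moves only when $|x_1|<\epsilon\ell$, and then by at most $C\ell\sqrt d$. Hence
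$$
\sum_kk^{2s}\|u_k\|_2^2\le C\epsilon^2+C(d+2)^{2s}\ell^3d\le B^2 .
$$

For $z\in O_k$ and $|x_1|\le\epsilon\ell/4$, we have $T_1=x_1/\ell-c_1\omega_k$. By (S8), the cells visited by the design have total mass at most $Ne^{-d}\le1/800$. Reversing the signs of all unvisited cells preserves the posterior law. It changes $T_1$ by $2c_1$ in absolute value on a set of measure at least $c\ell$. By the triangle inequality, the posterior risk of every estimator is at least $c\sqrt\ell$. This proves the lower bound in Theorem 4.3.

For Corollary 3.3, let $d\ge2$ be arbitrary and take
$$
V=\ell\,q(y_1)\,r(y_{d+1}),\qquad\ell=c_2d^{-2s/3},
$$
where $r$ is smooth, odd, compactly supported, bounded by one, and equal to one on $[1,2]$. Condition (S9) holds for small $c_2$. The displacement $u_{d+1}$ is $O(\ell)$ and vanishes unless $|x_1|<\epsilon\ell$, so (1.1) holds as well.

We have $T_1=x_1/\ell\mp c_1$ when $|x_1|\le\epsilon\ell/4$ and $\pm x_{d+1}\in(1,2)$. Therefore
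$$
\|u_1-\mathbb E[u_1\mid\mathcal F_d]\|_2\ge c\sqrt\ell\asymp d^{-s/3}.
$$
No displacement depending only on the first $d$ coordinates has a smaller error. ∎
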